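# Asymptotic behaviour of high-order weighted Bhattacharyya bounds in a Bayesian problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the posterior distribution of the probability of success after $n$ binary trials, and ask how close the weighted Bhattacharyya bound of order $\nu$ comes to the weighted variance. For the weight $p^{\gamma m}(1-p)^{(1-\gamma)m}$ the gap is asymptotic to an explicit constant times $\nu^{-(n+m+2)}$ as $\nu\to\infty$. For the indicator that the coin favours success, it is asymptotic to an explicit constant times $1/\log\nu$.

Both formulas follow from a theorem of Szegő type for exponential families whose weighted density has two exponential tails, with rates adding up to $N$. The gap is equivalent to the energy of the estimator at frequencies above $\frac{N}{2\pi}\log\nu+\mathrm{const}$, multiplied by a Szegő function. Without the weight, this gives exact asymptotics of best polynomial approximation in $L^2$ for densities comparable to $e^{-|u|}$.

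Finally, we find the leading term of the gap when $\nu$ is fixed and $n\to\infty$.

**Contents.** 1. Introduction. 2. Weighted Bhattacharyya inequality in an exponential family. 3. Asymptotics of the gap for bounds of high order. 4. Asymptotics of the gap in the Bayesian problem.

## 1 Introduction

Suppose that the probability of success in a series of binary trials has the uniform prior, and that $x=\alpha n$ successes are seen in $n\ge1$ trials, $0<\alpha<1$. The posterior random variable (RV) $Z$ has the probability density function (PDF)
$$f_\alpha^{(n)}(p)=\frac{p^x(1-p)^{n-x}}{B(x+1,n-x+1)}.\tag{1.1}$$
Kelbert and Mozgunov [7] regard (1.1) as a family with a continuous parameter $\alpha$. To emphasize a frequency $\gamma\in(0,1)$ they use the weights
$$\phi(p)=\kappa^{-1}p^{\gamma m}(1-p)^{(1-\gamma)m},\qquad\int\phi f_\alpha^{(n)}=1,\tag{1.2}$$
with $m=1,\sqrt n,n$. We allow any $m\ge0$.

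Let $T$ be a real statistic with mean $\tau=\int Tf$, and let $f^{(j)}$ be the $j$-th derivative of the PDF in the parameter. Put
$$I_{ij}=\int\frac{f^{(i)}f^{(j)}}{f}\,\phi,\qquad c_j=\int(T-\tau)\,\phi f^{(j)},\qquad1\le i,j\le\nu.$$
The weighted Bhattacharyya inequality [7, Theorem 9] says that the *gap*
$$G_\nu(T)=\mathbb V^\phi(T)-c^{\rm T}I^{-1}c,\qquad\mathbb V^\phi(T)=\int(T-\tau)^2\phi f,\tag{1.3}$$
is non-negative. For $\phi\equiv1$ this is the inequality of [1]. In [7] the bound is expanded for $\nu=1,2$ and large $n$.

We ask whether further derivatives recover the whole weighted variance, and how many are needed. With
$$a=x+1+\gamma m,\qquad b=n-x+1+(1-\gamma)m,\qquad N=a+b=n+m+2,\tag{1.4}$$
the answer is
$$G_\nu(Z)\sim K_\nu:=\frac{2}{B(a,b)}\left(\frac{N}{4\pi\nu\sin(\pi b/N)}\right)^{N}\qquad\text{as }\nu\to\infty.\tag{1.5}$$
So the bounds converge, but only at a power rate. The exponent depends neither on the number of successes nor on the emphasized frequency.

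Convergence of the unweighted bounds was studied by Blight and Rao [3], for families with a diagonal matrix $I$, and by Ghosh and Sathe [6] in exponential families. Its speed is a question about polynomial approximation, and the logit of $Z$ has tails of the critical type $e^{-|u|}$. For this weight, Jackson-type estimates with logarithmic rates were obtained in [4, 10] and sharpened by Bizeul and Klartag [2]. They hold up to constant factors. Kononova [8] found, up to constant factors, the logarithm of the distance from the Cauchy kernel to the polynomials. Strong asymptotics of the orthogonal polynomials are known for particular weights, such as the Pollaczek and Freud weights [13, 9]. Our theorem gives the exact asymptotics of the gap, including the constant, for a class of weights closed under measurable factors bounded above and below. To our knowledge it is new even for $\phi\equiv1$.

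*The first part* of the paper (Section 2) turns the gap into an extremal problem for analytic functions in a strip. The duality between polynomial approximation and deep zeros of Fourier transforms is classical, see [11, Section 2.2]. The passage between a strip and a disc is also the basis of [2].

*The second part* (Section 3) contains the general theorem. We translate the extremal problem by a frequency of order $\log\nu$ and show that it converges to Szegő's problem in a half-plane. For other limit theorems that compare polynomials with functions of exponential type, see [5].

*The third part* (Section 4) returns to (1.1). We prove (1.5) and its analogues for other statistics, and then let $n\to\infty$ with $\nu$ fixed. The two limits are taken separately, and no uniformity is claimed when $n$ and $\nu$ grow together.

## 2 Weighted Bhattacharyya inequality in an exponential family

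Let $X$ be a real RV with PDF $f_\theta(u)=e^{\theta u-K(\theta)}f_0(u)$. Fix an interior parameter value $\theta$ and write $f=f_\theta$. Let $\phi$ be a positive weight such that $w=\phi f$ is a PDF. Denote by $\mathcal H$ the complex Hilbert space with norm $\|g\|^2=\int|g|^2/w$. We assume the following.

**(A)** For some $a,b>0$ the function $h(u)=w(u)(e^{-au}+e^{bu})$ lies between two positive constants.

**(B)** The PDF $f$ is the sum of an element of $\mathcal H$ and a finite linear combination of functions $e^{-\rho_j|u|}\mathbf 1\{\epsilon_ju>0\}$, where $\rho_j>0$ and $\epsilon_j=\pm1$.

Condition (B) holds whenever $\int f/\phi<\infty$, in particular for $\phi\equiv1$. The additional terms are needed for strong weights, such as (1.2) with $m=n$. Put
$$N=a+b,\qquad\lambda=\frac{2\pi}{N},\qquad\omega=\frac{\pi b}{N},\qquad L=L_\nu=\frac1\lambda\log(2\nu\sin\omega).\tag{2.1}$$
Constants $C$ do not depend on $\nu$. We write $\|\cdot\|_2$ for the norm of $L^2(\mathbb R)$ and $\hat g(\zeta)=\int e^{i\zeta u}g(u)\,du$.

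For $g\in\mathcal H$ let $\mu(g)=\int g$ and $g^\circ=g-\mu(g)f$. Note that $|\mu(g)|\le\|g\|$. We call $g$ *$\nu$-admissible* if it is real, $\|g\|\le1$, and $\int u^jg^\circ\,du=0$ for $0\le j\le\nu$.

**Theorem 1.** *Let $T\in L^2(w)\cap L^1(f)$ be real. Then*

**(a)** *with $P$ running over the real polynomials of degree at most $\nu$,*
$$G_\nu(T)=\min_{\int Pf=\tau}\int(T-P)^2w,\qquad\sqrt{G_\nu(T)}=\max_{g\ \nu\text{-admissible}}\int g^\circ T;\tag{2.2}$$

**(b)** *$G_\nu(T)\to0$ as $\nu\to\infty$.*

*Proof.* **(a)** The ratio $f^{(j)}/f$ is a polynomial of degree $j$ with zero mean under $f$. Hence these ratios, $1\le j\le\nu$, span the space $\mathcal P_\nu^0$ of all polynomials of degree at most $\nu$ with zero mean. Their Gram matrix in $L^2(w)$ is $I$, and $c_j$ are their inner products with $T-\tau$. So $G_\nu$ is the squared distance from $T-\tau$ to $\mathcal P^0_\nu$, which is the first formula.

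This distance is the maximum of $\int g(T-\tau)$ over real $g$ with $\|g\|\le1$ that annihilate $\mathcal P_\nu^0$. The identity $\int g\,(S-\int Sf)=\int g^\circ S$, applied to polynomials $S$ and to $S=T$, gives the second formula.

**(b)** Let $g$ be a weak limit point of the maximizers in (2.2). The function $g^\circ$ has an exponential moment and all its power moments vanish, so $g^\circ=0$. The sequence $\sqrt{G_\nu}$ is monotone, and its limit is $\int g(T-\tau)=\int g^\circ T=0$. ∎

Let $\Sigma=\{-b/2<\operatorname{Im}\zeta<a/2\}$. The space $H^2(\Sigma)$ consists of the analytic functions in $\Sigma$ whose $L^2$ norms on horizontal lines are bounded. By the Paley–Wiener theorem for a strip [12, Chapter I] and (A), the map $g\mapsto\hat g$ is an isomorphism of $\mathcal H$ onto $H^2(\Sigma)$, and
$$\|\hat g\|_\Sigma^2:=\frac1{2\pi}\int_{\partial\Sigma}|\hat g|^2\,|d\zeta|=\int|g|^2(e^{-au}+e^{bu})\,du\asymp\|g\|^2.$$
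Point evaluations in $\Sigma$ and restriction to $L^2(\mathbb R)$ are continuous on this space. Define
$$Y(\zeta)=ie^{-\lambda\zeta-i\omega},\qquad\Pi(\zeta)=\frac{1-e^{-\lambda\zeta}}{1-e^{-\lambda\zeta-2i\omega}}.$$
The function $Y$ maps $\Sigma$ conformally onto the right half-plane. The function $\Pi$ maps $\Sigma$ conformally onto the unit disc, with $\Pi(0)=0$ and $|\Pi|=1$ on $\partial\Sigma$. Thus an element of $H^2(\Sigma)$ with a zero of order at least $\nu+1$ at the origin can be divided by $\Pi^{\nu+1}$ without change of norm.

**Proposition 1.** **(a)** *For $\zeta\in\overline\Sigma$, $s>1$ and $-b/2\le\sigma\le a/2$, as $\nu\to\infty$,*
$$\Pi(\zeta+L)^{\nu+1}\to e^{-Y(\zeta)},\qquad\Pi(Ls+i\sigma)^{\nu+1}\to1.\tag{2.3}$$
*On the real line $|\Pi|$ is even and, with $\delta=\frac18\sin\omega$,*
$$|\Pi(t)|^{\nu/2}\le\exp\big(-\delta e^{\lambda(L-|t|)}\big).\tag{2.4}$$

**(b)** *There are $F_0\in H^2(\Sigma)$ and a rational function $R$, bounded on $\Sigma$, without real zeros and with $R(\infty)=1$, such that every $\nu$-admissible $g$ satisfies*
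$$R\hat g-\mu(g)F_0=\Pi^{\nu+1}F\quad\text{for some }F\text{ with }\|F\|_\Sigma\le C.\tag{2.5}$$
*On the real line the left side equals $R\,\widehat{g^\circ}$.*

**(c)** *If $\hat v\in\Pi^{\nu+1}H^2(\Sigma)$, then $\operatorname{Re}\int vT\le\|\operatorname{Re}v\|\sqrt{G_\nu(T)}$.*

*Proof.* **(a)** As $\operatorname{Re}\zeta\to+\infty$ we have $\Pi=1-2Y\sin\omega+O(|Y|^2)$. Also $Y(\zeta+L)=Y(\zeta)/(2\nu\sin\omega)$ and $|Y(Ls+i\sigma)|=(2\nu\sin\omega)^{-s}$. This gives (2.3). For real $t$,
$$|\Pi(t)|^2=\frac{\sinh^2(\lambda t/2)}{\sinh^2(\lambda t/2)+\sin^2\omega}\le1-e^{-\lambda|t|}\sin^2\omega.$$
Since $\nu=e^{\lambda L}/(2\sin\omega)$, we obtain (2.4).

**(b)** The exponential terms in (B) have Fourier transforms $(\rho_j-i\epsilon_j\zeta)^{-1}$. Take
$$R(\zeta)=\prod_j\frac{\rho_j-i\epsilon_j\zeta}{N-i\epsilon_j\zeta}.$$
It cancels their poles, so $R\hat f$ extends to a function $F_0\in H^2(\Sigma)$. The left side of (2.5) then has bounded norm. It equals $R\,\widehat{g^\circ}$ near the real line, so it vanishes to order at least $\nu+1$ at the origin.

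**(c)** The moments of $\operatorname{Re}v$ of orders $0,\dots,\nu$ vanish. Normalize it and apply (2.2). ∎

The first limit in (2.3) leads to the space
$$\mathcal M=\{g\in\mathcal H:\ \hat g\in e^{-Y}H^2(\Sigma)\}.$$
For $z=u_0+iy$ with $y>0$, define the Szegő function
$$\mathcal S(z)=\frac{e^{(a-b)u_0/2}}{2\pi}\left|\Gamma\Big(\frac12+\frac{y+iu_0}{\lambda}\Big)\right|^2\exp\left(\frac y\pi\int\frac{\log h(u)\,du}{(u-u_0)^2+y^2}\right).\tag{2.6}$$

**Proposition 2.** *Let $y>0$. For $g\in\mathcal M$ the integral $\ell(g)=\frac1{2\pi}\int\hat g(t)e^{-i\bar zt}\,dt$ converges absolutely, and*
$$\max_{g\in\mathcal M,\ \|g\|=1}|\ell(g)|^2=\frac{\mathcal S(z)}{4\pi y}.\tag{2.7}$$

*Proof.* Put
$$\Omega(u)=(2\pi)^{-1/2}e^{(a-b)u/4}\,\Gamma\Big(\frac12+\frac{iu}{\lambda}\Big).$$
From $|\Gamma(\frac12+iv)|^2=\pi/\cosh\pi v$ we get $w=h|\Omega|^2$ on $\mathbb R$. The Mellin inversion formula
$$\int\Gamma(\tfrac12+iv)\,Y^{-iv}\,dv=2\pi Y^{1/2}e^{-Y},\qquad\operatorname{Re}Y>0,$$
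shows that $\hat\Omega=\sqrt{2\pi}\,\lambda\,Y^{1/2}e^{-Y}$ in $\Sigma$.

By Plancherel's theorem, the elements of $\mathcal H$ are exactly the products
$$g=\Omega\Psi,\qquad\Psi(u)=\int\psi(r)e^{-iru}\,dr,\qquad\psi\in L^2(\mathbb R).$$
Substituting $s=e^{\lambda r}$, we find
$$\hat g(\zeta)=\int\psi(r)\,\hat\Omega(\zeta-r)\,dr=\sqrt{2\pi}\,Y^{1/2}\int_0^\infty\psi_1(s)e^{-sY}ds,\tag{2.8}$$
where $\psi_1(s)=s^{-1/2}\psi(\lambda^{-1}\log s)$. Thus $\psi_1\mapsto\hat g$ is a bijection of $L^2(0,\infty)$ onto $H^2(\Sigma)$. Multiplication of $\hat g$ by $e^{-Y}$ translates $\psi_1$ by one. Hence $g\in\mathcal M$ if and only if $\psi$ vanishes on $(-\infty,0)$. In other words, $\mathcal M=\Omega H^2(\mathbb C_-)$, where $\mathbb C_-$ is the lower half-plane.

For such $g$, both $\psi(r)e^{-yr}$ and $\hat\Omega(t)e^{-yt}$ are integrable. Fubini's theorem in (2.8), with Fourier inversion for $\Omega$ continued to $\mathbb C_-$, gives $\ell(g)=\Omega(\bar z)\Psi(\bar z)$.

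Let $D$ be the outer function in $\mathbb C_-$ with $|D|^2=h$ on $\mathbb R$. Both $D$ and $1/D$ are bounded, and $\|g\|=\|\Psi/D\|_2$. Evaluation at $\bar z$ has squared norm $1/(4\pi y)$ on $H^2(\mathbb C_-)$. So the maximum in (2.7) is $|\Omega(\bar z)D(\bar z)|^2/(4\pi y)$, and $|\Omega(\bar z)D(\bar z)|^2=\mathcal S(z)$. ∎

## 3 Asymptotics of the gap for bounds of high order

We consider real statistics $T$ that satisfy the following condition.

**(C)** For some $k\ge1$ the distributional derivative $T^{(k)}$ is a finite signed measure, and
$$\hat T(t):=(-it)^{-k}\int e^{itu}\,T^{(k)}(du)\sim c\,t^\beta e^{izt}\qquad\text{as }t\to+\infty,$$
where $c\ne0$, $\beta\in\mathbb R$, $z=u_0+iy$ and $y\ge0$.

Such a $T$ has at most polynomial growth. In the examples, $z$ is the singularity of $T$ nearest to the real line. If $y=0$, then necessarily $\beta\le-1$.

**Theorem 2.** *Assume (A), (B) and (C). Then, as $\nu\to\infty$,*
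$$G_\nu(T)\sim\mathcal S(z)\cdot\frac1{2\pi}\int_{|t|>L_\nu}|\hat T(t)|^2\,dt\tag{3.1}$$
*in each of the following cases.*

**(a)** *$y>0$. In this case*
$$G_\nu(T)\sim\frac{|c|^2\mathcal S(z)}{2\pi y}\,L_\nu^{2\beta}\,(2\nu\sin\omega)^{-Ny/\pi}.$$

**(b)** *$y=0$, $w$ is continuous at $u_0$, and $\mathcal S(u_0)$ is understood as $w(u_0)$. In this case*
$$G_\nu(T)\sim\frac{|c|^2w(u_0)}{\pi|2\beta+1|}\,L_\nu^{2\beta+1}.$$

*Proof.* We begin with two facts used in both cases. Suppose that $e^{\varepsilon|u|}v\in L^2$ for some $\varepsilon>0$, and that the moments of $v$ of order less than $k$ vanish. Then
$$\int vT=\frac1{2\pi}\int\hat v\,\overline{\hat T}\,dt.\tag{3.2}$$
Indeed, the first $k$ primitives of $v$ decay exponentially at both ends, and the last one has the integrable Fourier transform $\hat v/(-it)^k$. Integration by parts and Fourier inversion give (3.2).

Next, $|\hat T(t)|\le C|t|^{-k}$, $|\Pi(t)|\le C|t|$ and $\hat T(-t)=\overline{\hat T(t)}$. Together with (C) and (2.4), this gives, for $\nu\ge2k$,
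$$|\Pi(t)^{\nu+1}\hat T(t)|\le C(1+|t|)^\beta e^{-y|t|}\exp\big(-\delta e^{\lambda(L-|t|)}\big).\tag{3.3}$$

Below, $g_\nu$ is a maximizer in (2.2), and $F_\nu$ is the function that corresponds to it in (2.5).

**(a)** It suffices to prove that $G_\nu/|\hat T(L)|^2\to2M^2$, where $M^2$ is the maximum (2.7). Put
$$k_\nu(t)=\mathbf 1\{t>-L\}\,\Pi(t+L)^{\nu+1}\,\overline{\hat T(t+L)/\hat T(L)}.$$
By (3.3),
$$|k_\nu(t)|\le C(1+|t|)^{|\beta|}e^{-yt}\exp(-\delta e^{-\lambda t}),$$
and the right side belongs to $L^2(\mathbb R)$. So (2.3), (C) and dominated convergence give
$$k_\nu(t)\to e^{-Y(t)}e^{-i\bar zt}\quad\text{in }L^2(\mathbb R).\tag{3.4}$$

*Upper bound.* Take a subsequence along which $G_\nu/|\hat T(L)|^2$ tends to its upper limit. We may assume that $e^{iLu}g_\nu\to g$ weakly in $\mathcal H$ and that $F_\nu(\cdot+L)\to F$ weakly in $H^2(\Sigma)$.

Evaluate (2.5) at $\zeta+L$. We have $R(\zeta+L)\to1$, and $F_0(\zeta+L)\to0$ by the Riemann–Lebesgue lemma. Hence $\hat g=e^{-Y}F$, so $g\in\mathcal M$.

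The function $g$ carries at most half of the squared norm. To see this, let $r_\nu=\operatorname{Re}(e^{-iLu}g)$. The Riemann–Lebesgue lemma gives $\|r_\nu\|^2\to\frac12\|g\|^2$. Since $g_\nu$ is real, $\langle g_\nu,r_\nu\rangle\to\|g\|^2$. The Cauchy–Schwarz inequality now yields $\|g\|\le1/\sqrt2$.

By (3.2), (2.5) and (3.4),
$$\sqrt{G_\nu}=\frac1\pi\operatorname{Re}\int_0^\infty\widehat{g_\nu^\circ}\;\overline{\hat T}\,dt\le\frac{|\hat T(L)|}{\pi}\left|\int F_\nu(t+L)\frac{k_\nu(t)}{R(t+L)}\,dt\right|=|\hat T(L)|\big(2|\ell(g)|+o(1)\big).$$
Here a weakly convergent sequence is paired with a strongly convergent one. Since $2|\ell(g)|\le\sqrt2M$, the upper bound follows.

*Lower bound.* Choose $g\in\mathcal M$ with $\|g\|=1$ and $\ell(g)=M$, and write $\hat g=e^{-Y}F$. Define $v_\nu\in\mathcal H$ by
$$\hat v_\nu(\zeta)=\xi_\nu\,\Pi(\zeta)^{\nu+1}F(\zeta-L),\qquad\xi_\nu=\hat T(L)/|\hat T(L)|.$$
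By (2.3) and dominated convergence on $\partial\Sigma$, we have $\|v_\nu-\xi_\nu e^{-iLu}g\|\to0$. Therefore $\|\operatorname{Re}v_\nu\|^2\to\frac12$.

Apply (3.2) to $v_\nu$. By (3.4), the half-line $t>0$ contributes $|\hat T(L)|(M+o(1))$. The contribution of $t<0$ is at most
$$|\hat T(L)|\,\|k_\nu\|_2\,\|F\|_{L^2(-\infty,-L)}=o(|\hat T(L)|).$$
Proposition 1(c) gives $\sqrt{G_\nu}\ge(\sqrt2M+o(1))|\hat T(L)|$. This proves (a).

**(b)** Put $\varepsilon_\nu^2=\frac1{2\pi}\int_{|t|>L}|\hat T|^2$. Let $\chi\in L^2$ have Fourier transform $cs^\beta\mathbf 1\{s>1\}$. Then
$$\varepsilon_\nu^2\sim2\|\chi\|_2^2L^{2\beta+1},\qquad\|\operatorname{Re}\chi\|_2^2=\tfrac12\|\chi\|_2^2.$$

*Upper bound.* Fix $q\in(0,1)$, and let $T_q$ be the function with Fourier transform $\hat T(t)\mathbf 1\{|t|>qL\}$. Then $\|T_q\|_2^2\sim q^{2\beta+1}\varepsilon_\nu^2$.

The rescaled function $v\mapsto L^{-\beta-1}T_q(u_0+v/L)$ has Fourier transform $L^{-\beta}e^{-iLsu_0}\hat T(Ls)\mathbf 1\{|s|>q\}$. By (C), it converges in $L^2$ to a non-zero limit. Since $w$ is bounded and continuous at $u_0$, it follows that
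$$\int T_q^2w\sim w(u_0)\|T_q\|_2^2.$$
Moreover, $\int fT_q=o(\|T_q\|_2)$, because $f\in L^2$ and $\hat T_q$ vanishes on $[-qL,qL]$. By (3.2),
$$\sqrt{G_\nu}=\int g_\nu T_q-\mu(g_\nu)\int fT_q+\frac1{2\pi}\int_{|t|<qL}\widehat{g_\nu^\circ}\;\overline{\hat T}\,dt.$$
The first term is at most $(\int T_q^2w)^{1/2}$, and the second is $o(\varepsilon_\nu)$. By (2.5) and (3.3), the third is $O(\exp(-\delta e^{\lambda(1-q)L}))=o(\varepsilon_\nu)$. Thus $\limsup G_\nu/\varepsilon_\nu^2\le w(u_0)q^{2\beta+1}$, and we let $q\uparrow1$.

*Lower bound.* Given $\varepsilon>0$, choose a smooth compactly supported $\eta$ with $\|\eta-\chi\|_2\le\varepsilon$. The constants below do not depend on $\eta$. Put
$$\eta_\nu(u)=\sqrt L\,\eta(L(u-u_0)),\qquad\hat v_\nu=\Pi^{\nu+1}\hat\eta_\nu,$$
so that $\hat\eta_\nu(\zeta)=L^{-1/2}e^{i\zeta u_0}\hat\eta(\zeta/L)$.

On each boundary line of $\Sigma$ substitute $\zeta=Ls+i\sigma$. We have $\hat\eta(\cdot+i\sigma/L)\to\hat\eta$ in $L^2$. The factor $|\Pi^{\nu+1}-1|$ is at most $2$, and it tends to zero for $s>1$ by (2.3). Hence
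$$\limsup\|v_\nu-\eta_\nu\|\le C\|\hat\eta\|_{L^2(-\infty,1)}\le C\varepsilon.$$
Since $\|\operatorname{Re}\eta_\nu\|^2\to\|\operatorname{Re}\eta\|_2^2/w(u_0)$, we obtain
$$\limsup\|\operatorname{Re}v_\nu\|\le\frac{\|\chi\|_2}{\sqrt{2w(u_0)}}+C\varepsilon.\tag{3.5}$$

On the other hand, (3.2) gives
$$\int v_\nu T=\frac{L^{\beta+1/2}}{2\pi}\int\hat\eta(s)\,j_\nu(s)\,ds,\qquad j_\nu(s)=L^{-\beta}\,\Pi(Ls)^{\nu+1}e^{iLsu_0}\,\overline{\hat T(Ls)}.$$
By (3.3), $|j_\nu(s)|\le C(1+|s|)^\beta$ for all $s$, and $j_\nu(s)\to0$ for $|s|<1$. By (2.3) and (C), $j_\nu(s)\to\bar cs^\beta$ for $s>1$. The half-line $s<-1$ contributes at most $C\varepsilon$ to the integral. Therefore
$$\liminf L^{-\beta-1/2}\operatorname{Re}\int v_\nu T\ge\|\chi\|_2^2-C\varepsilon.\tag{3.6}$$
Insert (3.5) and (3.6) in Proposition 1(c) and let $\varepsilon\to0$. This gives $\liminf G_\nu/\varepsilon_\nu^2\ge w(u_0)$, which completes the proof. ∎

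**Remark 1.** For $\phi\equiv1$ the number $N$ is the length of the natural parameter interval. The constraint in the minimum (2.2) is then inactive, so $G_\nu$ is the squared error of best polynomial approximation in $L^2(f)$. For the PDF $\frac12e^{-|u|}$ studied in [2], Theorem 2 gives
$$G_\nu(\mathbf 1\{X>0\})\sim\frac1{2\log\nu},\qquad G_\nu(|X|)\sim\frac{2\pi^2}{3\log^3\nu}.$$

**Remark 2.** The constant can be checked in a diagonal case. Let $w=f=(2\pi\cosh(u/2))^{-1}$ and $T=(1+e^{-u})^{-1}$. The orthonormal Meixner–Pollaczek polynomials have generating function $e^{u\theta}\cos\pi\theta$ in the variable $s=\tan\pi\theta$. Hence the coefficients of $T-\frac12$ are the Taylor coefficients of $\pi^{-1}\arctan s$, and
$$G_\nu=\frac1{\pi^2}\sum_{j>\nu,\ j\text{ odd}}\frac1{j^2}\sim\frac1{2\pi^2\nu}.$$
Theorem 2(a), with $a=b=\frac12$, $z=i\pi$, $\beta=0$ and $|c|=2\pi$, gives the same value.

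## 4 Asymptotics of the gap in the Bayesian problem

Write $p(u)=(1+e^{-u})^{-1}$. We use the notation (1.4) and (1.5).

**Theorem 3.** *Let $Z$ have the PDF (1.1), and let the weight be (1.2). Fix $n$, $m$, $\alpha$, $\gamma$, and let $\nu\to\infty$.*

**(a)** *For every real $d>0$,*
$$G_\nu(Z^d)\sim\frac{K_\nu}{\Gamma(d)^2}\Big(\frac{N\log\nu}{2\pi}\Big)^{2d-2},\qquad G_\nu(\log Z)\sim K_\nu\Big(\frac{N\log\nu}{2\pi}\Big)^{-2}.$$
*In particular, (1.5) holds.*

**(b)** *For $0<p_0<1$,*
$$G_\nu(\mathbf 1\{Z>p_0\})\sim\frac{2\,p_0^a(1-p_0)^b}{N\,B(a,b)\,\log\nu}.$$

**(c)** *Replace $\phi$ by a normalized weight $\phi\phi_*$, where $\phi_*$ is measurable and lies between two positive constants. Then the right sides in (a) are multiplied by*
$$\exp\int\frac{\log\phi_*(p(u))}{u^2+\pi^2}\,du.$$

*Proof.* The gap is unchanged when we pass to $X=\log(Z/(1-Z))$ and to the natural parameter $\theta=\alpha n$. In these variables
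$$f(u)=\frac{e^{(x+1)u}(1+e^u)^{-n-2}}{B(x+1,n-x+1)},\qquad w(u)=\frac{e^{au}(1+e^u)^{-N}}{B(a,b)}.$$
Thus $h(u)=2\cosh(Nu/2)\,(2\cosh(u/2))^{-N}/B(a,b)$, and (A) holds. On each half-line, expand $f$ in powers of $e^{-|u|}$ until the remainder is $O(e^{-N|u|})$. This remainder belongs to $\mathcal H$, so (B) holds for every $m\ge0$.

**(a)** For $T=p(u)^d$ take $k=1$. The Beta integral gives
$$\hat T(t)=\frac{\Gamma(d+it)\Gamma(-it)}{\Gamma(d)}\sim\frac{2\pi\,i^d}{\Gamma(d)}\,t^{d-1}e^{-\pi t}.$$
For $T=\log p(u)$ take $k=2$. Since $T''=-p'$, we get $\hat T(t)=\pi/(t\sinh\pi t)\sim2\pi t^{-1}e^{-\pi t}$. In both cases (C) holds with $z=i\pi$.

It remains to compute $\mathcal S(i\pi)$. With $\xi=iu/(2\pi)$, put
$$D(u)=\frac{N^{N\xi}\,\Gamma(\frac12+\xi)^N}{B(a,b)^{1/2}\,(2\pi)^{(N-1)/2}\,\Gamma(\frac12+N\xi)}.$$
Then $|D|^2=h$ on $\mathbb R$. By Stirling's formula, $\log D$ is bounded in the closed lower half-plane, so $D$ is the outer function from the proof of Proposition 2. At $u=-i\pi$ we have $\xi=\frac12$, and
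$$\mathcal S(i\pi)=|\Omega D|^2(-i\pi)=\frac1{B(a,b)}\Big(\frac N{2\pi}\Big)^N.$$
Now apply Theorem 2(a) and use $L_\nu\sim\frac N{2\pi}\log\nu$.

**(b)** Let $p(u_0)=p_0$. Then $\hat T(t)=ie^{iu_0t}/t$ and $w(u_0)=p_0^a(1-p_0)^b/B(a,b)$. Apply Theorem 2(b) with $\beta=-1$.

**(c)** Conditions (A) and (B) remain valid, and $h$ is multiplied by $\phi_*(p(u))$. The assertion follows from (2.6). ∎

**Remark 3.** For large $\nu$ the weight (1.2) acts exactly as $m$ additional trials with frequency of success $\gamma$. This is so even though the mean and the derivatives in (1.3) are those of the unweighted PDF. Taking $p_0=\frac12$ in (b), we see that for the question of which side the coin favours, the gap decays only logarithmically, whatever $n$ and $m$ may be.

For bounds of a fixed order the weight has a further effect. Put $e_\nu(s)=\sum_{j=0}^\nu s^j/j!$ and $G_0=\mathbb V^\phi$.

**Theorem 4.** *Fix $\nu\ge0$, $\alpha$ and $\gamma$. Let $n\to\infty$ and $m/\sqrt n\to m_0<\infty$. Put*
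$$u_\alpha=\log\frac{\alpha}{1-\alpha},\qquad\Delta=m_0^2\,\frac{(\alpha-\gamma)^2}{\alpha(1-\alpha)}.$$
*Then*
$$\lim_{n\to\infty}n^{\nu+1}G_\nu(Z)=\frac{p^{(\nu+1)}(u_\alpha)^2}{(\nu+1)!\,(\alpha(1-\alpha))^{\nu+1}}\cdot\frac{e_{\nu+1}(\Delta)}{e_\nu(\Delta)}.$$

*Proof.* Let $W=\sqrt{\alpha(1-\alpha)n}\,(X-u_\alpha)$. Under $w$, the $j$-th cumulant of $X$ is $(\log\Gamma)^{(j)}(a)+(-1)^j(\log\Gamma)^{(j)}(b)$. By Stirling's expansion, all moments of $W$ under $w$ tend to those of $\mathcal N(\delta_0,1)$, where $\delta_0=m_0(\gamma-\alpha)/\sqrt{\alpha(1-\alpha)}$. Similarly, under $f$ they tend to those of $\mathcal N(0,1)$.

By (2.2), $\sqrt{G_\nu(T)}$ is a seminorm in $T$. It vanishes on polynomials of degree at most $\nu$ and does not exceed $\|T\|_{L^2(w)}+|\int Tf|$. Since $p^{(\nu+2)}$ is bounded, Taylor's formula gives
$$\sqrt{G_\nu(Z)}=\frac{|p^{(\nu+1)}(u_\alpha)|}{(\nu+1)!\,(\alpha(1-\alpha)n)^{(\nu+1)/2}}\sqrt{G_\nu(W^{\nu+1})}+O(n^{-(\nu+2)/2}).$$

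The quantity $G_\nu(W^{\nu+1})$ depends continuously on finitely many moments. Its limit is the least second moment under $\mathcal N(\delta_0,1)$ of a monic polynomial of degree $\nu+1$ whose mean under $\mathcal N(0,1)$ is zero. Write this polynomial as
$$H_{\nu+1}(W-\delta_0)+\sum_{j\le\nu}q_jH_j(W-\delta_0),$$
where $H_j$ are the monic Hermite polynomials. We have to minimize $(\nu+1)!+\sum j!\,q_j^2$ subject to $\sum q_j(-\delta_0)^j=-(-\delta_0)^{\nu+1}$. By the Cauchy–Schwarz inequality, the minimum is
$$(\nu+1)!+\frac{\Delta^{\nu+1}}{e_\nu(\Delta)}=(\nu+1)!\,\frac{e_{\nu+1}(\Delta)}{e_\nu(\Delta)}.\qquad∎$$

**Remark 4.** For $m=\sqrt n$, the number $\Delta/2$ is the limiting excess of the weighted Shannon entropy found in [7, Proposition 1]. The case $\nu=0$ gives $n\mathbb V^\phi(Z)\to\alpha(1-\alpha)+(\alpha-\gamma)^2$, while $G_\nu(Z)=O(n^{-2})$ for $\nu\ge1$. Hence this limit is the leading coefficient of every bound of order $\nu\ge1$. For $\nu=2$ that coefficient was left in unsimplified form in [7, Theorem 9(b)].

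## References

[1] A. Bhattacharyya, On some analogues of the amount of information and their use in statistical estimation, *Sankhyā* 8 (1946), 1–14.

[2] P. Bizeul, B. Klartag, Polynomial approximation in $L^2$ with the double-sided exponential weight via complex analysis, *J. Approx. Theory* 312 (2025), 106218.

[3] B. J. N. Blight, P. V. Rao, The convergence of Bhattacharyya bounds, *Biometrika* 61 (1974), 137–142.

[4] G. Freud, A. Giroux, Q. I. Rahman, Sur l'approximation polynomiale avec poids $\exp(-|x|)$, *Canad. J. Math.* 30 (1978), 358–372.

[5] M. I. Ganzburg, Limit theorems of polynomial approximation with exponential weights, *Mem. Amer. Math. Soc.* 192 (2008).

[6] J. K. Ghosh, Y. S. Sathe, Convergence of Bhattacharya bounds revisited, *Sankhyā Ser. A* 49 (1987), 37–42.

[7] M. Kelbert, P. Mozgunov, Asymptotic behaviour of weighted differential entropies in a Bayesian problem, arXiv:1504.01612.

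[8] A. Kononova, Convergence rate for weighted polynomial approximation on the real line, arXiv:2012.03858.

[9] T. Kriecherbauer, K. T.-R. McLaughlin, Strong asymptotics of polynomials orthogonal with respect to Freud weights, *Int. Math. Res. Not.* (1999), 299–333.

[10] D. S. Lubinsky, Jackson and Bernstein theorems for the weight $\exp(-|x|)$ on $\mathbb R$, *Israel J. Math.* 153 (2006), 193–219.

[11] V. Matsaev, M. Sodin, Asymptotics of the Fourier and Laplace transforms in weighted spaces of analytic functions, arXiv:math/0111037.

[12] R. Paley, N. Wiener, *Fourier Transforms in the Complex Domain*, Amer. Math. Soc., 1934.

[13] G. Szegő, *Orthogonal Polynomials*, 4th ed., Amer. Math. Soc., 1975.
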